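# Generative Modeling Is the Price of Task Confusion: A Memory Characterization of Class-Incremental Learning for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative modeling is widely believed to be essential for class-incremental learning (class-IL). The supporting arguments concern particular training objectives, and they leave open whether some other learner could keep much less than a model of each class. We prove that none can. For every finite hypothesis class $\mathcal H$, the memory per class needed to beat guessing the task is, up to polylogarithmic factors in $|\mathcal H|$ and the number of classes, the size of a generative model. Both quantities are governed by the dual VC dimension of $\mathcal H$. The lower bound holds for perfectly separable classes, unlimited data, unlimited computation and arbitrary output classifiers. For example, if one of $n$ binary features separates two classes, the jointly trained classifier takes about $\log n$ bits, but a class-IL learner needs $\Omega(n/\log^4 n)$ bits to reach 51% accuracy. The proof rests on a new Fisher information inequality for randomly pruned branching random walks.

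## 1 Introduction

In class-IL, a learner meets $T$ tasks in turn, each with its own classes, and must finally classify inputs without being told their task. Besides catastrophic forgetting (CF), it faces task confusion (TC): it must separate classes that it never saw together.

Khademi Nori and Kim [1] show that, under an incompatibility assumption, minimizing the within-task discriminative losses does not minimize the joint loss. A generative loss, which decomposes over classes, has no such defect. They suggest that generative modeling is essential for class-IL. They also hypothesize that schemes which address only CF cannot exceed accuracy $1/T$.

These statements do not constrain a learner that uses a different objective. It might keep discriminative features, hashes or a small sketch of the data. The general question is therefore one of memory. *To separate a class from classes not yet seen, must a learner keep as many bits as it would need to generate that class?*

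The closest result is the lower bound of Chen, Papadimitriou and Peng [2] for continual learning with arbitrary output classifiers. It differs from ours in three ways:

- Their bound concerns a hypothesis class built for the purpose. Ours holds for every hypothesis class.
- Their bound grows through the number of tasks. For a constant number of tasks and constant error, it is about the size of one hypothesis. Ours can be exponentially larger with only two classes.
- They rule out small error. We rule out any constant advantage over guessing the task.

A second adjacent line of work shows that the dual VC dimension measures the cost of compressing *one input* so that hypotheses can later be evaluated on it [3, 4]. This does not give a lower bound for class-IL. A class-IL learner is never asked to evaluate a hypothesis, and it may exploit any difference between the classes. Further related work follows the appendices.

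We make three contributions:

- The Necessity Theorem shows that every class-IL learner needs memory nearly linear in the dual VC dimension. Below that threshold its worst-case accuracy is essentially $1/T$, even when there is nothing within a task to forget.
- The Equivalence Theorem shows that generative replay matches this bound, up to polylogarithmic factors, for every hypothesis class.
- We draw consequences for common strategies, and we show that the bound fails if old classes can be revisited once.

Lemma 1 is the main technical step. It yields Lemma 2 and then Theorem 1. Lemma 3 and Theorem 2 give the generative upper bounds by standard arguments. Theorem 3 combines the two sides.

## 2 A memory framework for Class-IL

Let $\mathcal X$ be a finite input space and let $\mathcal H$ be a family of functions $\mathcal X\to\{0,1\}$, not all constant. An *instance* consists of $N=TC$ class distributions $\mu_1,\dots,\mu_N$, presented in $T\ge2$ tasks of $C$ classes each. The accuracy of a classifier $f$ is
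$$\operatorname{acc}(f)=\frac1N\sum_{y=1}^N\Pr_{x\sim\mu_y}[f(x)=y].$$
We write $P(f)=\mathbb E_{x\sim P}f(x)$, and $\log$ has base two.

**Definition 1** (Separable Instance)**:** *An $\mathcal H$-tree is a binary decision tree with one leaf per class whose internal nodes query members of $\mathcal H$. An instance is separable if some $\mathcal H$-tree has accuracy one.*

For two classes, this says that a single hypothesis tells them apart. In general there are at most $(4N|\mathcal H|)^N$ such trees. Joint training therefore produces a perfect classifier with $\log(4N|\mathcal H|)$ bits per class.

**Definition 2** (Class-IL Learner)**:** *An $s$-bit learner has a random seed $\omega$. At task $t$ it computes a state $M_t\in\{0,1\}^s$ as an arbitrary function of $M_{t-1}$, $\omega$ and the class distributions of task $t$. Its final classifier is an arbitrary function of $M_T$ and $\omega$.*

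The state includes weights, buffers, importance scores and generators. The seed, any data-independent backbone, and all working space used within a task are free. The learner sees the current distributions exactly, so our lower bound holds at every sample size.

**Definition 3** (Dual VC Dimension)**:** *The dual VC dimension $d^*$ of $\mathcal H$ is the largest $d$ for which some $h_1,\dots,h_d\in\mathcal H$ satisfy $\{(h_1(x),\dots,h_d(x)):x\in\mathcal X\}=\{0,1\}^d$.*

The $n$ coordinate functions on $\{0,1\}^n$, called decision stumps, have $|\mathcal H|=d^*=n$.

### 2.1 Arbitrary modeling

Suppose that one of $n$ features separates cats from dogs. A learner has two cheap options. If cats and dogs differ on many features, it can keep a few random features and ignore the perfect one. If they agree on almost all features, it can find the exceptions from a short linear sketch of the class means. A hard instance must defeat both options, also when they are applied to subpopulations.

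We use classes that have subpopulations at every scale. The later class lacks a few of these subpopulations, and the learner cannot foresee which.

**Definition 4** (Pruned Branching Walk)**:** *Take a complete binary tree of depth $L$ with root $o$, and let $\mathbb T=\mathbb R/2\Lambda\mathbb Z$. Independently draw $Z_o$ uniformly from $\mathbb T^D$ and $Z_v\sim\mathcal N(0,I_D)$ for each $v\ne o$. The position $Y_v\in\mathbb T^D$ is the sum of the $Z_w$ on the path from $o$ to $v$, inclusive.*

*Independently mark each internal node with probability $\eta\in(0,1)$. Let $A$ be the set of internal nodes that are unmarked and have no marked ancestor, and put $Z_A=(Z_v)_{v\in A}$. The map $\tau_j$ adds $\Lambda$ to coordinate $j$ of $Z_o$. It acts trivially on $Z_A$ if $A=\emptyset$.*

**Lemma 1** (Pruning Lemma)**:** *Let $M\in\{0,1\}^s$ be a measurable function of the leaf positions. Let $\mathrm{tv}_j$ be the total variation distance between the laws of $(A,M,Z_A)$ and $(A,M,\tau_jZ_A)$. Then*
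$$\frac1D\sum_{j=1}^D \mathrm{tv}_j\le\frac{\Lambda}{\eta}\sqrt{\frac{2s}{D}}.$$

*Proof: See Appendix A.* □

In words, a short summary of the leaves cannot reveal that a coordinate has been turned by half a period, even to someone who knows the whole surviving tree. The bound does not depend on the number of leaves. Without pruning, averaging over the leaves would remove their noise and the statement would fail.

**Lemma 2** (Two-Task Confusion Lemma)**:** *Let $\delta\in(0,1/2]$, $G\ge1$, $r=\lceil\log(16G/\delta)\rceil$, $n\ge r$ and $L=1+\lceil\log n\rceil$. There is a random tuple $(P_i,Q_i)_{i\le G}$ of distributions on $\{0,1\}^n$ with two properties.*

1. *For each $i$, some coordinate is constant under $P_i$ and is the opposite constant under $Q_i$.*
2. *Suppose $s\le\delta^4Gn/(5000\,rL^2)^2$. Let $M_1\in\{0,1\}^s$ be any function of $(P_i)_i$, and let $M_2\in\{0,1\}^s$ be any function of $M_1$ and $(Q_i)_i$. Then for all functions $f_{m,i}:\{0,1\}^n\to[0,1]$,*
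$$\mathbb E\,\frac1G\sum_{i=1}^G\big[P_i(f_{M_2,i})-Q_i(f_{M_2,i})\big]\le\delta .$$

*Proof: See Appendix B.* □

Placing an independent copy of this construction at each boundary between tasks gives the main lower bound.

**Theorem 1** (Necessity Theorem)**:** *There is a universal $c_0>0$ with the following property. Let $2\le K\le T$, $\delta\in(0,1/2]$, $G=C\lceil T/K\rceil$ and $r=\lceil\log(16G/\delta)\rceil$. Let $\mathcal H$ have $d^*\ge Kr$. If*
$$s\le c_0\,\frac{\delta^4\,G\,d^*}{K\,r^2\log^4d^*},$$
*then every $s$-bit learner has expected accuracy at most $\frac GN\big(1+(K-1)\delta\big)$ on some separable instance.*

*For $K=T$, this accuracy is at most $1/T+\delta$, and a fixed rule classifies the instance perfectly when given the task-ID.*

*Proof: See Appendix C.* □

The last sentence isolates TC from CF. With the task-ID, the instance needs no memory at all, so the entire loss comes from distinctions between tasks.

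### 2.2 Generative modeling

We judge a generative model by whether the hypotheses can tell it from the data. Put $\|P-\hat P\|_{\mathcal H}=\max_{h\in\mathcal H}|P(h)-\hat P(h)|$.

**Definition 5** (Generative Size)**:** *$\operatorname{gen}(\mathcal H)$ is the least integer $g$ for which there are $2^g$ distributions such that every $P$ is within distance $1/4$ of one of them.*

This notion covers any stored description from which one can sample, including a buffer of quantized exemplars. Call two inputs equivalent if every hypothesis takes the same value on both. Let $b$ be the number of bits needed to name an equivalence class.

**Lemma 3** (Generative Size Lemma)**:** *We have $b\le\lceil d^*\log(|\mathcal H|+1)\rceil$ and $d^*\le\operatorname{gen}(\mathcal H)\le b\lceil8\ln(2|\mathcal H|)\rceil$.*

**Theorem 2** (Sufficiency Theorem)**:** *For $\varepsilon\in(0,1)$, one can fit a generative model of $b\lceil\ln(4N|\mathcal H|)/(2\varepsilon^2)\rceil$ bits to each class in isolation, so that training on the models alone gives expected accuracy within $\varepsilon$ of the best $\mathcal H$-tree. Separability is not required.*

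*Proofs: See Appendix D.* □

**Theorem 3** (Equivalence Theorem)**:** *Fix $\gamma\in(0,1/2)$ and let $1/T+\gamma\le\alpha\le1-\gamma$. Let $s^*$ be the least memory of a learner with expected accuracy at least $\alpha$ on all separable instances. There is a constant $c_\gamma$, depending only on $\gamma$, such that every $\mathcal H$ with $d^*\ge c_\gamma\log N$ satisfies*
$$\frac{N\,d^*}{c_\gamma\log^2N\,\log^4d^*}\ \le\ s^*\ \le\ c_\gamma\,N\,d^*\log|\mathcal H|\,\log(N|\mathcal H|).$$
*In particular, $s^*$ equals $N\cdot\operatorname{gen}(\mathcal H)$ up to a factor polylogarithmic in $N|\mathcal H|$.*

*Proof: See Appendix D.* □

On a long sequence of tasks, 1% accuracy and 99% accuracy thus have the same cost at this resolution. That cost is one generative model per class.

## 3 Memory analysis of Class-IL strategies

Table 1 collects the bounds in the simplest case. Its $O(n)$ class-IL learner records which features are constant on the first class, and their values. Its $O(n)$ generative model is a product distribution with rounded means.

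**Table 1:** Memory for two classes separated by one of $n$ binary features.

| Setting | Bits | Source of the nontrivial bound |
|---|---|---|
| Jointly trained classifier | $\lceil\log n\rceil+1$ | |
| Class-IL, any fixed accuracy above $1/2$ | $\Omega(n/\log^4n)$ and $O(n)$ | Theorem 1 |
| Generative model of one class | $\Theta(n)$ | Lemma 3 |
| Two passes over the classes | $O(n^{2/3}\log^2n)$ | Proposition 1 |

### 3.1 Regularization, distillation and bias-correction

These strategies keep a few copies of the parameter vector, so their state is comparable in size to their classifier. Taking $K=T$ in Theorem 1 and letting $\delta$ tend slowly to zero gives the following.

**Corollary 1** (Task-Guessing Corollary)**:** *Fix $T$ and $C$, and let $\mathcal H$ be the stumps on $n$ features. Every separable instance has a perfect classifier of $O(\log n)$ bits. Every learner with $o(n/\log^4n)$ bits has expected accuracy at most $1/T+o(1)$ on some separable instance.*

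This proves a worst-case form of Hypothesis 1 of [1] for all training rules. To escape it, a network must be exponentially larger than the classifier it is looking for.

### 3.2 Generative classifier

Generative classifiers [5, 6] obey the same bound. Class means and covariances on a frozen $k$-dimensional representation take $O(Nk^2)$ numbers. By Corollary 1, if these fit in $o(n/\log^4 n)$ bits, no choice of frozen representation prevents TC in the worst case. Having a loss that decomposes over classes is therefore not enough.

### 3.3 Generative replay

By Theorem 3, generative replay [7] is memory-optimal up to polylogarithmic factors in $N|\mathcal H|$. Lemma 2 also gives nearly tight bounds for some classes where $\log|\mathcal H|$ is large.

**Corollary 2** (Decision Tree Corollary)**:** *Let $\mathcal H$ be the decision trees with at most $2k$ leaves on $n$ binary features, where $k\le n$. For two classes, any fixed accuracy in $(1/2,1)$ and large $n$, every learner needs $\Omega(kn/\log^6n)$ bits. Replay uses $O(kn\log n)$ bits.*

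*Proof: See Appendix D.* □

Here $d^*\le n$, so some dependence on $\log|\mathcal H|$ in Theorem 3 is unavoidable.

### 3.4 Revisiting old classes

**Proposition 1** (Second-Pass Proposition)**:** *Suppose one of $n$ binary features separates $P$ from $Q$, and the classes are presented in the order $P,Q,P,Q$. For $\varepsilon\in(0,1/2)$, a learner with $O(\varepsilon^{-2}n^{2/3}\log^2(n/\varepsilon))$ bits achieves expected error at most $6\varepsilon$.*

*Proof: See Appendix E.* □

This is less than any generative model needs. It also shows that Theorem 1 cannot follow from an argument that tolerates interaction, such as a reduction from the two-way complexity of set disjointness.

## 4 Big picture and conclusion

A jointly trained classifier needs only the features that separate the classes at hand. A class-IL learner does not know which features those will be. We have shown that it cannot hedge against this more cheaply, up to polylogarithmic factors, than by modeling every class.

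The result has three limits. It concerns the size of the state, and does not say that the state must have the form of a density. It is a worst-case statement, and favorable data can be much easier. Finally, powers of $\log|\mathcal H|$ can be substantial for large networks, and we do not determine them in general.

## Appendix A

### Pruning Lemma (Lemma 1)

We may assume $s\ge1$, since for $s=0$ the two laws coincide. Call a set $B$ of internal nodes *rooted* if it is closed under taking parents. The empty set is rooted. Write $B\ominus v$ for $B$ with $v$ and all its descendants removed.

We work in the space of square-integrable $\mathbb R^D$-valued functions of $(Z_v)_v$, with inner product $\langle g,g'\rangle=\mathbb E[g\cdot g']$ and norm $\|\cdot\|$. Define
$$\Pi_B=\mathbb E[\,\cdot\mid M,Z_B],\qquad g_v=\sum_{\text{leaves }\ell\text{ in the subtree of }v}Z_\ell,\qquad h_B=\Pi_Bg_o,\qquad \Phi(B)=\|h_B\|^2 .$$
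The $\Pi_B$ are orthogonal projections that increase with $B$. Hence
$$\|h_{B'}-h_B\|^2=\Phi(B')-\Phi(B)\qquad\text{for }B\subseteq B'.\tag{1}$$
Step 5 shows that $\Phi(B)$ plays the role of the Fisher information about a shift of the root.

**Step 1: $h_\emptyset=0$.** Let $W_\ell\in\mathbb R^D$ be the sum of the Gaussian increments on the path to the leaf $\ell$. The vectors $W'_\ell=W_\ell-2^{-L}g_o$ are uncorrelated with $g_o$, and so are jointly independent of it. The point $Z_o+2^{-L}g_o\in\mathbb T^D$ is uniform and independent of all the Gaussians. Since $Y_\ell=(Z_o+2^{-L}g_o)+W'_\ell$, the state $M$ is independent of $g_o$.

**Step 2: the memory budget.** We claim that every rooted $B$ satisfies
$$\sum_{v\notin B,\ v\ne o}\|\Pi_Bg_v\|^2\le2s.\tag{2}$$
Take $v$ in this sum. The vector $g_v-Z_v$ is uncorrelated with every $W_\ell$: if $\ell$ lies in the subtree of $v$, the two covariances cancel, and otherwise both vanish. It is also uncorrelated with $Z_w$ for $w\in B\setminus\{o\}$. These variables are jointly Gaussian and independent of $Z_o$. Thus $g_v-Z_v$ is independent of $(M,Z_B)$, and $\Pi_Bg_v=\Pi_BZ_v$.

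The vector $\xi=(Z_v)_{v\notin B,\,v\ne o}$ is standard Gaussian conditionally on $Z_B$. Under this conditioning, let $E$ be an event of probability $p>0$ and put $a=\mathbb E[\xi\mid E]$. Jensen's inequality gives
$$p\,e^{|a|^2}\le\mathbb E\,e^{a\cdot\xi}=e^{|a|^2/2},$$
so $|a|^2\le2\ln(1/p)$. Average this over the events $\{M=m\}$ and then over $Z_B$. The left side of (2) is at most twice the conditional entropy of $M$ in nats, which is at most $2s$.

**Step 3: chaining.** Fix $A$. For $v\neq o$ with parent $\bar v$, put
$$\Delta_v=h_{A\ominus v}-h_{A\ominus\bar v}.$$
We have $A\ominus o=\emptyset$, and $A\ominus\ell=A$ for every leaf $\ell$. By Step 1, the $\Delta_v$ along each root-to-leaf path therefore sum to $h_A$. Hence
$$\Phi(A)=\sum_{\ell}\langle h_A,Z_\ell\rangle=\sum_{v\ne o}\langle\Delta_v,g_v\rangle=\sum_{v\ne o}\langle\Delta_v,\Pi_{A\ominus v}\,g_v\rangle.\tag{3}$$
The last equality holds because $\Delta_v$ lies in the range of $\Pi_{A\ominus v}$.

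**Step 4: a differential inequality.** In this step, expectations are over the marks. Let $\varphi(\eta)=\mathbb E\,\Phi(A)$, a nonincreasing polynomial in $\eta$.

Forcing an internal node $w$ to be marked turns $A$ into $A\ominus w$. Forcing it to be unmarked turns $A$ into a set $A^w\supseteq A$. Differentiating the product measure (Russo's formula [9]) gives
$$-\varphi'(\eta)=\sum_{w}\mathbb E\big[\Phi(A^w)-\Phi(A\ominus w)\big]\ge\sum_{w}\mathbb E\big[\Phi(A)-\Phi(A\ominus w)\big].$$
By (1), $\|\Delta_v\|^2\le\Phi(A)-\Phi(A\ominus\bar v)$. Each internal node has two children, so
$$\mathbb E\sum_{v\ne o}\|\Delta_v\|^2\le-2\varphi'(\eta).\tag{4}$$

For internal $v\ne o$, the set $A\ominus v$ is independent of the mark of $v$. When $v$ is marked, this set equals $A$, and $v\notin A$. Thus
$$\eta\,\mathbb E\|\Pi_{A\ominus v}g_v\|^2\le\mathbb E\big[\mathbf 1\{v\notin A\}\,\|\Pi_Ag_v\|^2\big].$$
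The same inequality is immediate for leaves. Summing it and using (2) gives
$$\mathbb E\sum_{v\ne o}\|\Pi_{A\ominus v}g_v\|^2\le 2s/\eta.\tag{5}$$

Apply Cauchy–Schwarz to the expectation of (3), and insert (4) and (5). This yields $\varphi^2\le-4s\varphi'/\eta$ for every $\eta\in(0,1)$. Equivalently, $(1/\varphi)'\ge\eta/(4s)$ wherever $\varphi>0$. If $\varphi(\eta)>0$, then $\varphi$ is positive on $[0,\eta]$, and we may integrate over that interval. In all cases,
$$\varphi(\eta)\le 8s/\eta^2.\tag{6}$$

**Step 5: shifting the root.** Fix a nonempty rooted $B$ and a measurable test $\psi(M,Z_B)\in[0,1]$. Let $a(t)$ be its expectation when $te_j$ is added to $Z_o$ in the second argument only.

Adding $te_j$ to $Z_o$ and subtracting it from every leaf increment preserves all leaf positions, and hence $M$. No leaf belongs to $B$. The Gaussian change of measure therefore gives
$$a(t)=\mathbb E\big[\psi(M,Z_B)\exp(-t\,g_{o,j}-2^{L-1}t^2)\big].$$
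So $a$ is smooth and $a'(0)=-\mathbb E[\psi\,h_{B,j}]$. Since $h_{B,j}$ has mean zero, $|a'(0)|\le\frac12\mathbb E|h_{B,j}|$. Applying this to translates of $\psi$ gives the same bound on $|a'(t)|$ for all $t$.

Integrating over $[0,\Lambda]$ and averaging over $A$, we get $\mathrm{tv}_j\le\frac\Lambda2\mathbb E|h_{A,j}|$. By Cauchy–Schwarz and (6),
$$\frac1D\sum_j\mathrm{tv}_j\le\frac\Lambda2\sqrt{\frac{\varphi(\eta)}D}\le\frac\Lambda\eta\sqrt{\frac{2s}D}.\qquad\square$$

## Appendix B

### Two-Task Confusion Lemma (Lemma 2)

**Construction.** Use Definition 4 with $D=Gn$, $\Lambda=8L$ and $\eta=\delta/(16L)$. Split the coordinates into $G$ groups of size $n$. For $y\in\mathbb T^D$, let $x^i(y)\in\{0,1\}^n$ record which coordinates of group $i$ lie in $[\Lambda,2\Lambda)$. Adding $\Lambda$ to a coordinate flips the corresponding bit.

Let $U$ be the set of nodes at depth $L-1$, so $|U|\ge n$. Each $u\in U$ has two leaf children $u0$ and $u1$, and $\Pr[u\notin A]\le L\eta$. Draw independent uniform vectors $\sigma_1,\dots,\sigma_G\in\{0,1\}^n$ of Hamming weight $r$. Define the classes as follows.

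- $P_i$ is the law of $x^i(Y_{u0})$ for $u$ uniform in $U$.
- $Q_i$ is the law of $x^i(Y_{u1})\oplus\sigma_i$ for $u$ uniform in $U\cap A$. If $U\cap A$ is empty, $Q_i$ is a fixed point mass.

We first analyze this tuple, and at the end we condition on property 1. If necessary, extend the maps $M_1,M_2$ arbitrarily to all tuples.

**Step 1: separability.** Call a coordinate $j$ *flat* if all leaves give it the same bit. Let $R_j=\max_\ell|W_{\ell,j}|$, with $W_\ell$ as in Appendix A. The Gaussian maximal inequality gives
$$\mathbb ER_j\le\sqrt{2L\ln 2^{L+1}}\le2L.$$
Coordinate $j$ is flat unless $Z_{o,j}$ is within $R_j$ of $\{0,\Lambda\}$. This has probability at most $2\,\mathbb ER_j/\Lambda\le1/2$, independently across coordinates.

If $U\cap A\ne\emptyset$, any flat coordinate in the support of $\sigma_i$ separates $P_i$ from $Q_i$. So property 1 fails with probability at most
$$G2^{-r}+L\eta\le\delta/8.\tag{7}$$

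**Notation for the remaining steps.** Put $\rho=\sqrt{s/(Gn)}$ and $\kappa=\sqrt2\,r\Lambda\rho/\eta$. The maps $\tau_j$ are bijections, so shifting several coordinates costs at most the sum of their $\mathrm{tv}_j$. Lemma 1 therefore implies the following.

> $(\ast)$ Choose a uniform group $i$ and a uniform weight-$r$ vector in that group, independently of everything else. Shifting $Z_o$ by $\Lambda$ times this vector changes the law of $(A,M,Z_A)$ by at most $\kappa$ in total variation, on average over the choice.

Draw a fresh uniform $u\in U$ and a fresh $\xi\sim\mathcal N(0,I_D)$, and let $X^i=x^i(Y_u+\xi)$. For $a,a'\in\{0,1\}^n$, let $M_2^{i,a}$ be the final state when $\sigma_i$ is replaced by $a$, and define
$$F_i(a,a')=\mathbb E\big[\mathbf 1\{u\in A\}\,f_{M_2^{i,a},\,i}(X^i\oplus a')\big].$$
Let $\sigma,\sigma'$ be independent uniform weight-$r$ vectors. A bar denotes averaging over $i$, $\sigma$ and $\sigma'$. Write $\bar P=\mathbb E\frac1G\sum_iP_i(f_{M_2,i})$, and define $\bar Q$ likewise.

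**Step 2: passing to fresh points.** Condition on the internal increments, on $A$ and on all the $\sigma_i$. For a fixed state $m$, the $G|U|$ variables $f_{m,i}(x^i(Y_{w0}))$, indexed by $i\le G$ and $w\in U$, are independent and lie in $[0,1]$. By Hoeffding's maximal inequality, the expected maximum over $m$ of their centered average is at most
$$\sqrt{\ln(2^s)/(2G|U|)}\le\rho.$$
The same bound holds, with the opposite sign, for the variables $\mathbf 1\{w\in A\}f_{m,i}(x^i(Y_{w1})\oplus\sigma_i)$. Their average over $w\in U$ is at most $Q_i(f_{m,i})$. Evaluating both bounds at $m=M_2$ gives
$$\bar P\le\bar F(\sigma,0)+L\eta+\rho,\qquad \bar F(\sigma,\sigma)\le\bar Q+\rho.\tag{8}$$

**Step 3: the first state cannot detect the flip.** The state $M_1$ is a function of the leaf positions. The quantity inside $F_i(a,a')$ is determined by $(A,M_1,Z_A)$ together with $u$, $\xi$, the increments $Z_{w1}$ and the other groups' flips. These extra variables are independent of $(A,M_1,Z_A)$. So $F_i(a,a')$ is the expectation of a $[0,1]$-valued test of $(A,M_1,Z_A)$.

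Shift the root by $\Lambda\sigma$ in group $i$ while keeping $M_1$ fixed. This flips the coordinates in $\sigma$ both in $Q_i$ and in $X^i$. It therefore turns the test for $(a,a')$ into the test for $(a\oplus\sigma,a'\oplus\sigma)$. Two applications of $(\ast)$ give
$$\bar F(\sigma,0)\le\bar F(0,\sigma)+\kappa=\bar F(0,\sigma')+\kappa\le\bar F(\sigma,\sigma\oplus\sigma')+2\kappa.\tag{9}$$

**Step 4: the final state cannot detect a fresh flip.** Condition on $A$ and all the $\sigma_i$. Then $M_2$ is a function of the leaf positions, so Lemma 1 applies to it with an independent pruning $A'$. Consider
$$\mathbb E_{u,\xi}\big[\mathbf 1\{u\in A\cap A'\}\,f_{M_2,i}(X^i\oplus\sigma_i)\big].$$
This is a test of $(A',M_2,Z_{A'})$. Shifting the root by $\Lambda\sigma'$ in group $i$ replaces $X^i$ by $X^i\oplus\sigma'$. The restriction $u\in A'$ lowers an expectation by at most $L\eta$. By $(\ast)$,
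$$\bar F(\sigma,\sigma\oplus\sigma')\le\bar F(\sigma,\sigma)+\kappa+L\eta.\tag{10}$$

**Step 5: conclusion.** Combining (8), (9) and (10),
$$\bar P-\bar Q\le3\kappa+2L\eta+2\rho.$$
The assumption on $s$ says that $\rho\le\delta^2/(5000\,rL^2)$. Hence $\kappa\le182\,rL^2\rho/\delta\le0.037\,\delta$ and $2\rho\le0.001\,\delta$. Since $2L\eta=\delta/8$, we get $\bar P-\bar Q\le\delta/4$.

The random advantage is always at least $-1$. After conditioning on property 1, (7) shows that its expectation is at most
$$\frac{\delta/4+\delta/8}{1-\delta/8}\le\delta.\qquad\square$$

## Appendix C

### Necessity Theorem (Theorem 1)

Let $n=\lfloor d^*/K\rfloor$, so $n\ge r$. By Definition 3, there are $Kn$ hypotheses that realize every binary pattern. Choose one input for each pattern. This identifies $\{0,1\}^{Kn}$ with a subset of $\mathcal X$ on which every coordinate is computed by a member of $\mathcal H$.

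We have $n\ge d^*/(2K)$ and $L\le2\log d^*$. So with $c_0=10^{-9}$, the memory bound of Lemma 2 holds.

**The instance.** Divide the tasks into $K$ consecutive nonempty phases of at most $\lceil T/K\rceil$ tasks each. Phase $t$ has at most $G$ classes, which we name $(1,t),(2,t),\dots$.

Fix distinct tags $z_1,\dots,z_G\in\{0,1\}^n$, which is possible since $G\le2^r$. For $t=1,\dots,K-1$, draw independent tuples $(P_i^t,Q_i^t)_{i\le G}$ from Lemma 2. For all $i\le G$ and $t\le K$, define
$$\mu_{i,t}=\{z_i\}\otimes Q_i^1\otimes\cdots\otimes Q_i^{t-1}\otimes P_i^t\otimes\cdots\otimes P_i^{K-1},$$
where $\{z_i\}$ denotes a point mass. Only the pairs $(i,t)$ that name a class are shown to the learner.

**Separability.** A tree first determines $i$ by splitting on tag coordinates. The coordinate that separates $P_i^t$ from $Q_i^t$ then separates $(i,t)$ from all $(i,t')$ with $t'>t$. Removing the classes one at a time in this way gives an $\mathcal H$-tree of accuracy one. If $K=T$, the tag and the task-ID determine the label.

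**Accuracy.** Let $I_{i,t}(x)$ indicate that the final classifier outputs one of $(i,1),\dots,(i,t)$ on $x$, and put $I_{i,0}=0$. Pairs that name no class are never output. Summation by parts gives
$$N\operatorname{acc}=\sum_{i\le G}\sum_{t\le K}\mu_{i,t}(I_{i,t}-I_{i,t-1})\le G+\sum_{t<K}\sum_{i\le G}\big[\mu_{i,t}(I_{i,t})-\mu_{i,t+1}(I_{i,t})\big].$$

Fix $t<K$, and condition on the seed and on all tuples except the $t$-th. The state after phase $t$ is then a function of $(P_i^t)_i$. The final state is a function of that state and $(Q_i^t)_i$.

The distributions $\mu_{i,t}$ and $\mu_{i,t+1}$ differ in one factor only, which is $P_i^t$ in the first and $Q_i^t$ in the second. For a final state $m$, let $f_{m,i}$ be $I_{i,t}$ averaged over the common factors. Lemma 2 bounds the expected inner sum by $G\delta$.

The expected accuracy over the instance and the seed is therefore at most $\frac GN(1+(K-1)\delta)$. Some fixed instance satisfies the same bound. □

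## Appendix D

### Generative Size Lemma (Lemma 3)

By the Sauer–Shelah lemma, a set of binary vectors of length $|\mathcal H|$ with VC dimension $d^*$ has at most $(|\mathcal H|+1)^{d^*}$ elements. Applied to the vectors $(h(x))_{h\in\mathcal H}$, this bounds $b$.

There are $2^{d^*}$ point masses at pairwise distance one, and no distribution is within $1/4$ of two of them. Hence $\operatorname{gen}(\mathcal H)\ge d^*$.

For the upper bound, draw $m$ samples from $P$ and replace each by a fixed representative of its equivalence class. The resulting empirical distribution $\hat P$ takes $mb$ bits. Hoeffding's maximal inequality gives
$$\mathbb E\|P-\hat P\|_{\mathcal H}\le\sqrt{\ln(2|\mathcal H|)/(2m)},$$
which is at most $1/4$ for $m=\lceil8\ln(2|\mathcal H|)\rceil$. □

### Sufficiency Theorem (Theorem 2)

Store such an empirical distribution for each class, with $m=\lceil\ln(4N|\mathcal H|)/(2\varepsilon^2)\rceil$. Output the $\mathcal H$-tree that is most accurate on the stored models.

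Passing to representatives changes no tree's prediction. So the empirical accuracy of each tree is an unbiased average of $Nm$ independent variables in $[0,1]$. The expected excess error is at most the expected maximum, over trees, of empirical minus true accuracy. By Hoeffding's maximal inequality, this is at most
$$\sqrt{\frac{N\ln(4N|\mathcal H|)}{2Nm}}\le\varepsilon.\qquad\square$$

### Equivalence Theorem (Theorem 3)

The upper bound is Theorem 2 with $\varepsilon=\gamma$, together with Lemma 3. For the lower bound, apply Theorem 1 in one of two ways.

- If $T\le8/\gamma$, take $K=T$ and $\delta=\gamma/2$. The accuracy bound is at most $1/T+\gamma/2<\alpha$.
- Otherwise, take $K=\lceil8/\gamma\rceil$ and $\delta=\gamma/4$. Since $G/N\le2/K$, the accuracy bound is at most $2/K+2\delta\le3\gamma/4<\alpha$.

In both cases $K=O_\gamma(1)$, $G\ge N/K$ and $r=O_\gamma(\log N)$, which gives the stated bound. The last claim follows from Lemma 3 and $d^*\le|\mathcal H|$. □

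### Decision Tree Corollary (Corollary 2)

The upper bound is Theorem 2 with $b\le n$ and $\log|\mathcal H|=O(k\log n)$.

For the lower bound, use half of the features for $k$ distinct tags $z_i$. Apply Lemma 2 with $G=k$ to the other half. Let the two classes be
$$\frac1k\sum_i\{z_i\}\otimes P_i\qquad\text{and}\qquad\frac1k\sum_i\{z_i\}\otimes Q_i.$$
A tree with $2k$ leaves separates them.

Let $f_{m,i}(x)$ indicate that state $m$ assigns $(z_i,x)$ to the first class. For fixed $\delta$, Lemma 2 bounds the expected accuracy by $(1+\delta)/2$ whenever $s$ is below a constant multiple of $kn/\log^6n$. Choose $\delta$ so that $(1+\delta)/2$ is below the target accuracy. □

## Appendix E

### Second-Pass Proposition (Proposition 1)

The proof combines the potential argument of correlation rounding [10] with a random-sign sketch [11].

**Regression on random features.** Encode features and labels in $\{\pm1\}$, and let $(x,y)$ follow the balanced mixture of the two classes. From the seed, draw independent uniform coordinates $j_1,\dots,j_k$, where $k=\lceil n^{1/3}/\varepsilon\rceil$. For $J=(j_1,\dots,j_t)$, let
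$$R_t=\min_\theta\ \mathbb E(y-\theta\cdot x_J)^2+|\theta|^2 .$$
Let $\theta$ be the minimizer, $e=y-\theta\cdot x_J$ its residual, and $\Delta=\mathbb E[e\,x]\in\mathbb R^n$.

Adding coordinate $j$ with coefficient $\Delta_j/2$ lowers the objective by $\Delta_j^2/2$. Since $R_0=1$ and $R_k\ge0$, a uniform $t\in\{0,\dots,k-1\}$ gives $\mathbb E|\Delta|^2\le2n/k$. Draw this $t$ from the seed too. With probability at least $1-\varepsilon$, we have $|\Delta|^2\le V:=2n^{2/3}$.

**The sketch.** Let $S$ be a $w\times n$ matrix of independent random signs, with $w=\lceil128V\varepsilon^{-2}\ln(2n/\varepsilon)\rceil$. Suppose $|\Delta|^2\le V$. By Hoeffding's inequality and a union bound, $S^\top S\Delta/w$ estimates every $\Delta_j$ to within $\varepsilon/8$, except with probability $\varepsilon$.

**The four visits.**

1. On $P$, store the first two moments of $x_J$.
2. On $Q$, compute $\theta$. Store it together with the contribution of $Q$ to $S\Delta$.
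3. On $P$, complete $S\Delta$. List the coordinates whose estimates have magnitude at least $\varepsilon/2$, up to $16V/\varepsilon^2$ of them. Keep $\theta$ and the listed coordinates that are constant on $P$, with their values.
4. On $Q$, if a kept coordinate has the opposite constant value, classify by it. Otherwise classify by $\operatorname{sign}(\theta\cdot x_J)$.

The linear system for $\theta$ has all eigenvalues at least one. So storing $O(\log(n/\varepsilon))$ bits per number changes the estimates and the scores by at most $\varepsilon/8$. This gives the stated memory bound.

**Correctness.** Assume that both good events occur. Every listed coordinate has $|\Delta_j|\ge\varepsilon/4$, so the cap on the list discards nothing. The normal equations give $\mathbb E[e\,x_J]=\theta$. A separating coordinate $j^*$ therefore satisfies
$$|\Delta_{j^*}|=\mathbb E[ey]=\mathbb Ee^2+|\theta|^2.$$
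If $\mathbb Ee^2>\varepsilon$, then $j^*$ is listed and the output is perfect. Otherwise, the linear classifier errs with probability at most $\Pr[|e|\ge1/2]\le4\varepsilon$. Adding the two failure probabilities gives $6\varepsilon$. □

## Related Work

**Theory of class-IL.** Kim et al. [12] decompose class-IL into within-task prediction and task prediction, and relate the latter to out-of-distribution detection. Khademi Nori and Wang [13] bound TC from above for Gaussian features with a large Mahalanobis margin between tasks. Neither work bounds the memory of a general learner.

**Memory lower bounds.** Knoblauch, Husain and Diethe [14] study learners that must stay exactly optimal within a parameter family. Xu [15] determines the memory needed for constrained updates in regression. Brown, Bun and Smith [16] prove strong streaming bounds that depend on the number of samples being limited. Our learners may output any classifier and have exact access to each current class.

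**Communication.** Two-party learning is studied in [17, 18]. The idea of charging for the final state, so that improper learners cannot simply store the last task, is due to [2].

**Techniques.** Bounding Gaussian Fisher information by message length, as in the second half of Step 2 of Appendix A, is a known method in distributed estimation [8, 19]. To our knowledge, the pruned branching instance, the chaining identity (3) and the resulting inequality (6) are new.
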